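# Resilient Information Aggregation with Private Signals: A Characterization and Unconditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several senders report to a mediator, who recommends one of two actions to a receiver. Arieli, Geffner and Tennenholtz characterized in polynomial time the outcomes that can be implemented against coalitions of up to $k$ senders when every sender sees the state. We extend their theorem to arbitrary private signals, with no separability assumption. The prior is listed explicitly, and coalitions pool their signals. Let $h$ be the smaller of $k$ and the largest number of senders who can jointly fail to identify the signal profile, so that their theorem concerns $h=0$. On inputs of length $L$, we describe the strongly $k$-resilient outcomes by a linear system computable in time $L^{O(h+1)}$. The same holds for ordinary $k$-resilience when $h\le1$. It also holds, with pseudo-polynomial dependence on the utilities, for coalitions that maximize their total utility.

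We prove unconditionally that the exponent must grow linearly with $h$. For unbounded $h$, implementability is EXP-hard under all three notions, even with common interests or with private values. Ordinary resilience is $\exists\mathbb R$-complete at $h=2$, and total-utility resilience with utilities in binary is coNP-complete at $h=0$. The positive results persist when an adversarial scheduler may withhold a given number of reports.

## 1 Introduction

A platform that turns expert reviews into recommendations has two difficulties. The experts may coordinate their reviews in order to steer the user. They also tend to know different things: one has tested a product, another has priced it, and a third has repaired it. The two difficulties interact, because experts who coordinate can share what they know, and this may change what they want the user to do.

Arieli, Geffner and Tennenholtz [5], henceforth AGT, solved the first difficulty for a receiver with two actions and senders who all see the state. Their main theorem says that, with $m$ states, the outcomes implementable against coalitions of size at most $k$ are described by the receiver's obedience constraints and $O(m^2)$ inequalities of the form $x_i\le x_j$. These inequalities can be found in polynomial time, although there may be exponentially many coalitions. For private signals, AGT assume *$k$-separability*: a sender's preferred action does not depend on the coalition she joins. They ask whether efficient algorithms exist without this assumption, whether coalitions that add up their utilities can be handled, and what happens when messages are delayed.

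We extend their main theorem to every finite information structure. The *overlap* $g$ of a game is the largest number of senders who receive the same signals in two different signal profiles of positive probability. Put $h=\min(k,g)$. For strong resilience, under which no member of a coalition may gain, we give a linear characterization that is computable in time $L^{O(h+1)}$ on inputs of length $L$. At $h=0$ it is the characterization of AGT. It remains polynomial, for coalitions of any size, whenever every group of some fixed number of senders jointly knows the signal profile. The characterization also covers ordinary resilience for $h\le1$, and it covers coalitions that add up their utilities at a pseudo-polynomial cost.

We then show that this dependence on $h$ is optimal up to the constant in the exponent. For every fixed $h\ge11$, no deterministic Turing machine decides implementability in time $O(L^{h/4-2})$. Without a bound on $h$ the problem is EXP-hard, so it has no polynomial-time algorithm. Neither statement relies on a conjecture. The reason is that an uncertain coalition ties together the mediator's answers on several false report profiles, and a chain of such ties can simulate a long computation.

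The two other restrictions in the positive result are also needed, unless $\mathrm P=\mathrm{NP}$. Together, these results answer the first two questions of AGT. We answer the third in a model where the mediator must act while some reports are still missing.

### 1.1 Related Work

The closest work is [5], which builds on the two-sender analysis in [4] and the cheap talk model of Crawford and Sobel [10]. We take from [5] the idea that a fully informed coalition bounds the mediator's answer from above or from below, and that these bounds need only be compatible in pairs. We combine it with the constraints of uncertain coalitions. Example 2 explains how our results relate to the extension to separable games stated in [5].

Resilient equilibria are due to Abraham, Dolev, Gonen and Halpern [1]. Hahn and Yannelis [12] study coalitional implementation under private information. Han, Schoenebeck, Tao and Xia [13] analyze bounded coalitions under majority voting, and Best, Quigley, Saeedi and Shourideh [7] design mechanisms for many senders with independent signals who deviate individually. Conitzer and Sandholm [9] observed that randomized mechanism design is a linear program with variables for every report profile. Here that program can be exponentially larger than the input.

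Our lower bound uses the simulation of time by alternating space of Chandra, Kozen and Stockmeyer [8], and the encoding of Horn-type clauses by linear inequalities familiar from Dobkin, Lipton and Reiss [11]. Unconditional bounds with a growing exponent were derived from the time hierarchy theorem for pebble games by Adachi, Iwata and Kasai [3] and by Berkholz [6]. Our contribution to this part is the embedding of such computations in the incentive constraints of a small game (Lemma 3).

## 2 Model

A game $\Gamma$ has senders $S=\{1,\dots,n\}$, a receiver $r$, a mediator, and actions $\{0,1\}$. A signal profile is drawn from a prior $p$ on a finite set $X=X_1\times\dots\times X_n$, and sender $i$ sees its $i$th coordinate. We call the profiles in the support $\Omega$ of $p$ *states* and write $m=|\Omega|$. Each sender reports a signal, the mediator recommends an action, and the receiver acts. Player $i$ gets $u(i,\omega,a)$ from action $a$ in state $\omega$. Put
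$$d_i(\omega)=u(i,\omega,1)-u(i,\omega,0).$$

This is the extended model of [5, Section 6]. The basic model of [5] is the case in which all coordinates of each state are equal.

An input lists the states with their probabilities and utilities, as rationals in binary. It also gives a bound $k$ with $1\le k\le n$ and, where relevant, an outcome. Its length is $L$.

### 2.1 Mechanisms and outcomes

As in [5], senders are asked to report their signals and the receiver is asked to follow the recommendation. A *mechanism* is therefore a function $q:X\to[0,1]$, the probability of recommending action $1$. Its *outcome* is its restriction $o$ to $\Omega$. (AGT record the probability of action $0$.)

Let $E_r(o)$ be the receiver's expected utility under $o$, and let $U_a$ be her expected utility from always playing $a$. Following recommendation $1$ is optimal exactly when $\sum_\omega p(\omega)o(\omega)d_r(\omega)\ge0$, that is, when $E_r(o)\ge U_0$. Recommendation $0$ is symmetric. As in [5, Lemma 1], the receiver is thus willing to obey if and only if
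$$E_r(o)\ge U_a\qquad\text{for }a=0,1.\tag{1}$$

### 2.2 Resilience and overlap

A *coalition* is a nonempty set $K$ of at most $k$ senders. Its members pool their signals. They thereby learn a *cell* $B$, a maximal set of states that agree on $K$. If they then report $y_K\in\prod_{i\in K}X_i$, the conditional gain of member $i$, multiplied by $p(B)$, is
$$G_i(K,B,y_K)=\sum_{\omega\in B}p(\omega)\,d_i(\omega)\,\bigl(q(y_K,\omega_{-K})-q(\omega)\bigr).\tag{2}$$

**Definition 1.** A mechanism is

- *$k$-resilient* if, for every $K$ and $B$, no lottery over reports $y_K$ gives all members of $K$ a positive expected gain;
- *sum $k$-resilient* if $\sum_{i\in K}G_i(K,B,y_K)\le0$ for all $K,B,y_K$;
- *strongly $k$-resilient* if $G_i(K,B,y_K)\le0$ for all $K,B,y_K$ and all $i\in K$.

An outcome is *implementable* under one of these notions if it satisfies (1) and is the outcome of a mechanism with that property.

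Strong resilience implies sum resilience, which implies ordinary resilience. Coalitions choose their deviations after seeing their signals, as in the state-by-state analysis of [5, Lemma 2].

Signals that occur in no state do not affect implementability. In one direction we restrict the mechanism, and in the other we treat each such signal as a fixed signal that does occur. We may therefore assume $|X_i|\le m$ in algorithms and allow unused signals in reductions.

**Definition 2.** The *overlap* $g$ is the largest number of coordinates on which two distinct states agree, with $g=0$ if $m=1$. We put $h=\min(k,g)$ and $R=m(nm)^h$.

**Example 1.** If all senders see the state, then $g=0$. Suppose instead that a product has one of finitely many attribute vectors in $\mathbb R^t$, and each sender sees one linear score of that vector. If any $t$ of the scores are linearly independent, then $g\le t-1$, whatever $n$, $k$ and the utilities are.

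With private signals, inequalities of the form $x_i\le x_j$ no longer suffice.

**Example 2.** Three senders see independent uniform bits $x_1,x_2,x_3$. Let $d_i\equiv1$ for each sender, let the receiver be indifferent, and let $k=1$. An outcome is implementable exactly when $\mathbb E[o\mid x_i=0]=\mathbb E[o\mid x_i=1]$ for each $i$. Both $x_1\oplus x_2$ and $x_1\oplus x_2\oplus x_3$ qualify. Their pointwise minimum $(x_1\oplus x_2)(1-x_3)$ does not. But the solutions of a system of order inequalities are closed under pointwise minimum.

This game is separable. So the order characterization stated for separable games in [5, Theorem 3] does not hold when coalitions evaluate deviations by conditional expectation. Its argument compares profiles one at a time, which corresponds to an ex post requirement. We do not use that theorem.

## 3 Main Results

**Theorem 1.** *Consider strong $k$-resilience, sum $k$-resilience, or, if $h\le1$, ordinary $k$-resilience. For every game there is a linear system $E$ in at most $R$ variables ranging over $[0,1]$, including a variable $z_\omega$ for each state, such that an outcome $o$ is implementable if and only if*

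- *(a) $E$ has a solution with $z_\omega=o(\omega)$ for all $\omega\in\Omega$, and*
- *(b) $E_r(o)\ge U_a$ for $a=0,1$.*

*The system has at most $2mR$ inequalities of the form $z_{x'}\le z_x$ and at most $hR$ others. For strong and ordinary resilience it can be computed in time polynomial in $L$ and $R$, hence in time $L^{O(h+1)}$. For sum resilience, if the senders' $d_i(\omega)$ are integers of absolute value at most $W$, the time is polynomial in $L$, $R$ and $W$.*

For $h=0$ there are $m$ variables, $O(m^2)$ order inequalities, and nothing else. This recovers the main theorem of AGT. Since (1) is linear in $o$, linear programming gives the following.

**Corollary 1.** *In the cases and time bounds of Theorem 1, one can decide whether an outcome is implementable, and find an implementable outcome that is best for the receiver, for a given sender, or for total welfare.*

A mechanism can have exponentially many inputs, so we evaluate it on demand.

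**Theorem 2.** *In the cases and time bounds of Theorem 1, there is an algorithm that takes a game, an implementable rational outcome $o$ and a profile $y\in X$, and returns a number $q(y)$. The resulting mechanism $q$ has outcome $o$ and the required resilience.*

Let IMPLEMENT be the problem of deciding, given $(\Gamma,k,o)$, whether $o$ is implementable. The next theorem shows that the exponent above has the right order.

**Theorem 3.** *Under each of the three notions of resilience:*

- *(a) IMPLEMENT is EXP-hard. For strong and sum resilience it is EXP-complete.*
- *(b) For each fixed $k\ge11$, no deterministic multitape Turing machine solves IMPLEMENT in time $O(L^{k/4-2})$, even on instances with $n=2k+2$ and $h=k$.*

*The lower bounds hold with $d_i(\omega)\in\{-1,1\}$ for all senders, in each of two classes of instances:*

- *Common interests: all senders have the same utility function, and $o$ is the receiver's unique first-best outcome.*
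- *Private values: each sender's utility depends only on the action and her own signal.*

Games in the second class are $k$-separable, so separability does not make the problem tractable. The first class shows that computing the receiver's optimum is also hard. Under strong resilience it cannot even be approximated.

**Corollary 2.** *Under strong $k$-resilience, with $k$ part of the input, it is EXP-hard to distinguish games in which the receiver can obtain her full-information payoff $1$ from games in which she can obtain only her no-information payoff $0$.*

The remaining restrictions in Theorem 1 are accounted for as follows. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce to the existential theory of the reals.

**Theorem 4.** *Restrict IMPLEMENT to instances with $h\le h_0$, for a constant $h_0$.*

- *(a) For ordinary resilience and $h_0\ge2$, it is $\exists\mathbb R$-complete. It is hard already for $n=6$ and $k=2$.*
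- *(b) For sum resilience and $h_0\ge0$, it is coNP-complete. It is hard already for two states that all senders observe.*

Sections 4–7 prove these theorems in order, and Section 8 treats delayed reports.

## 4 Proof of Theorem 1

Suppose first that $g=1$. A lone sender may be uncertain, and her incentive constraints involve several values of $q$ at once. However, she can only produce profiles at distance one from a state, and there are few of these. Larger coalitions can produce exponentially many profiles, but they know the state, so each of their constraints bounds a single value of $q$. We keep variables for the first kind of profile and eliminate the rest.

### 4.1 The linear system

For profiles $x,y$, let $D(x,y)=\{i:x_i\ne y_i\}$. Put
$$Y=\{y\in X:|D(y,\omega)|\le h\text{ for some }\omega\in\Omega\}.$$
Then $|Y|\le m(1+n(m-1))^h\le R$.

Call a coalition *small* if it has at most $h$ members, and *large* otherwise. The gains of a small coalition depend only on $q|_Y$. If a large coalition exists, then $h=g$, so all its cells are single states.

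A large coalition $K$ *favors $1$ at $\omega$* if

- $d_i(\omega)>0$ for all $i\in K$, in the case of ordinary resilience;
- $\sum_{i\in K}d_i(\omega)>0$, in the case of sum resilience;
- $d_i(\omega)>0$ for some $i\in K$, in the case of strong resilience.

*Favoring $0$* is defined in the same way with $-d_i$ in place of $d_i$.

A *ceiling* is a pair $(x,K)$ such that either $x\in Y$ and $K=\emptyset$, or $x\in\Omega$ and $K$ is a large coalition that favors $1$ at $x$. A *floor* is defined likewise with $0$ in place of $1$. A pair $(x,K)$ *covers* a profile $y$ if $D(x,y)\subseteq K$.

**Lemma 1.** *A mechanism $q$ satisfies Definition 1 for all large coalitions if and only if $q(y)\le q(x)$ whenever a ceiling $(x,K)$ covers $y$, and $q(y)\ge q(x)$ whenever a floor $(x,K)$ covers $y$.*

*Proof.* Pairs with $K=\emptyset$ impose nothing. At state $\omega$, a large coalition $K$ can produce exactly the profiles covered by $(\omega,K)$. A lottery that changes the probability of action $1$ by $\Delta$ gives member $i$ the gain $p(\omega)d_i(\omega)\Delta$. This violates resilience exactly when $\Delta>0$ and $K$ favors $1$, or $\Delta<0$ and $K$ favors $0$. Finally, some lottery achieves $\Delta>0$ if and only if some pure report does, and likewise for $\Delta<0$. ∎

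For $x,x'\in Y$, write $x'\preceq x$ if some floor $(x',K')$ and some ceiling $(x,K)$ cover a common profile. Two such pairs cover a common profile if and only if
$$D(x,x')\subseteq K\cup K'.\tag{3}$$
Indeed, a common profile agrees with both $x$ and $x'$ outside $K\cup K'$. Conversely, if (3) holds, both pairs cover $(x'_K,x_{-K})$.

The next proposition holds for all three notions and every $h$.

**Proposition 1.** *A vector $z\in[0,1]^Y$ extends to a resilient mechanism if and only if*

- *(i) $z_{x'}\le z_x$ whenever $x'\preceq x$, and*
- *(ii) the gains (2), computed from $z$, satisfy Definition 1 for all small coalitions.*

*Proof.* Let $q$ be a resilient extension of $z$. Then (ii) holds. If $x'\preceq x$ and $y$ is the common profile, Lemma 1 gives $z_{x'}\le q(y)\le z_x$.

Conversely, assume (i) and (ii), and define
$$q(y)=\max\bigl(\{0\}\cup\{z_{x'}:\text{some floor }(x',K')\text{ covers }y\}\bigr).\tag{4}$$
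If a floor $(x',K')$ covers $y$, then $q(y)\ge z_{x'}$. If a ceiling $(x,K)$ covers $y$, then every $x'$ in (4) satisfies $x'\preceq x$, so $q(y)\le z_x$.

For $y\in Y$, the pair $(y,\emptyset)$ is both a floor and a ceiling, and hence $q(y)=z_y$. So $q$ extends $z$. Small coalitions are handled by (ii) and large ones by Lemma 1. ∎

Let $E$ consist of (i) and (ii). If $x'\preceq x$ and $x'\ne x$, then (3) forces $K$ or $K'$ to be nonempty, so $x$ or $x'$ is a state. Thus (i) has at most $2mR$ nontrivial inequalities.

Condition (ii) is linear for strong and sum resilience. It is also linear for ordinary resilience when $h\le1$, because the three notions coincide for a single sender. There are at most $(nm)^h$ pairs $(K,y_K)$ with $K$ small, and each such $K$ has at most $m$ cells and $h$ members. So (ii) has at most $hR$ inequalities, which can be written down directly.

### 4.2 Computing the order inequalities

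**Lemma 2.** *One can decide whether $x'\preceq x$, and whether some floor $(x',K')$ covers a given $y\in X$, in time polynomial in $L$. For sum resilience with integer $|d_i(\omega)|\le W$, the time is instead polynomial in $L$ and $W$.*

*Proof.* If $x$ is a state, give each sender an integer score $s_i$ such that a large $K$ favors $1$ at $x$ exactly when $s(K)=\sum_{i\in K}s_i>0$:

- for ordinary resilience, $s_i=1$ if $d_i(x)>0$ and $s_i=-n$ otherwise;
- for sum resilience, $s_i=d_i(x)$;
- for strong resilience, $s_i=1$ if $d_i(x)>0$ and $s_i=0$ otherwise.

If $x$ is not a state, let all scores be $0$. Define scores $s'_i$ in the same way for favoring $0$ at $x'$.

Process the senders in order. Each is placed in $K$ only, in $K'$ only, in both, or in neither. The last option is allowed only outside $D(x,x')$. After each sender, record all attainable tuples $(|K|,|K'|,s(K),s'(K'))$. Their number is polynomial in $n$ and the largest absolute score.

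By (3), $x'\preceq x$ exactly when, in some final tuple, each of the two sets is either empty or has size in $(h,k]$ and positive score. For the second question, run the same procedure with $x=y$ and require $K=\emptyset$. ∎

Applying Lemma 2 to all pairs in $Y$ computes $E$. Together with Proposition 1 and (1), this proves Theorem 1.

## 5 Proof of Theorem 2

Compute $E$, add the equations $z_\omega=o(\omega)$, and find a solution $z$ with a fixed deterministic polynomial-time linear programming algorithm. This solution does not depend on $y$. Return the value (4), which takes $|Y|$ applications of Lemma 2. The proof of Proposition 1 shows that these values form a resilient mechanism with outcome $o$. ∎

## 6 Proof of Theorem 3

We build games in which false report profiles are the configurations of a computation. A coalition can write anything in the positions it controls, but it is uncertain about two positions outside it. Its incentive constraints therefore impose one local rule on exponentially many configurations. Most of the work lies in ensuring that the other coalitions impose nothing further.

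### 6.1 From local systems to games

Fix $\theta\in\{0,\frac12\}$. Let $I=[0,1]$ if $\theta=0$ and $I=[-1,1]$ if $\theta=\frac12$. In both cases $t\mapsto\theta+(1-\theta)t$ maps $I$ onto $[0,1]$.

A *local system* has positions $0,1,\dots,k+1$ with finite alphabets $\Sigma_j$. Position $0$ is the *control*, and the others are *registers*. A *configuration* is an element of $\prod_j\Sigma_j$. The system specifies a start configuration $e$ and a nonempty list of rules. A rule $\rho$ consists of

- a *window* $\{0,j_\rho\}$ with $j_\rho\ge1$, which leaves a set $K_\rho$ of $k$ other registers;
- a nonempty set of *patterns* $P_\rho\subseteq\Sigma_0\times\Sigma_{j_\rho}$;
- integer coefficients $c_{\rho,i}(\pi)$ for $i\in K_\rho$ and $\pi\in P_\rho$.

Write $(\pi,y)$ for the configuration with $\pi$ on the window and $y$ on $K_\rho$. For a function $v$ from configurations to $I$, put
$$F_{\rho,i}(y)=\sum_{\pi\in P_\rho}c_{\rho,i}(\pi)\,v(\pi,y).$$
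We call $v$ a *solution* if $v(e)=1$ and, for each rule $\rho$, no lottery over $y$ makes the expectation of $F_{\rho,i}(y)$ positive for all $i\in K_\rho$.

A rule is *linear* if its coefficients $c_\rho(\pi)$ do not depend on $i$. It then says that $\sum_\pi c_\rho(\pi)v(\pi,y)\le0$ for every $y$.

**The game.** The senders are the $k+2$ positions and $k$ *guards*, so $n=2k+2$. The signals of position $j$ are the elements of $\Sigma_j$ and the names of the rules. The signals of a guard are $\top$ and $\bot$. The prior is uniform on the following states:

- the *special* state $\omega^*=(e,\top^k)$;
- for each rule $\rho$ and each $\pi\in P_\rho$, an *ordinary* state $\omega^{\rho,\pi}$, in which the window sees $\pi$, every member of $K_\rho$ sees the name $\rho$, and every guard sees $\bot$.

Action $0$ gives every player utility $0$. The receiver has $d_r(\omega^*)=m$ and $d_r=-m/(m-1)$ elsewhere, so $U_0=U_1=0$. The target outcome is $o(\omega^*)=1$ and $o=\theta$ elsewhere. It satisfies (1), since $E_r(o)=1-\theta$.

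Let $e^\rho=(e_0,e_{j_\rho})$. The senders' utilities may be chosen freely subject to three conditions.

- **(U1)** $d_i(\omega^{\rho,\pi})=c_{\rho,i}(\pi)$ for $i\in K_\rho$.
- **(U2)** $d_i(\omega^*)=-1$ for every guard $i$.
- **(U3)** For every rule with $e^\rho\in P_\rho$, there is a function $\phi_\rho:P_\rho\to I$ with $\phi_\rho(e^\rho)=1$ such that $\sum_\pi d_i(\omega^{\rho,\pi})\phi_\rho(\pi)=0$ for every sender $i$ outside the window.

For the remaining rules put $\phi_\rho\equiv0$, so that the sum in (U3) vanishes for all rules.

**Lemma 3.** *Assume (U1)–(U3). The outcome $o$ is implementable under ordinary $k$-resilience if and only if the local system has a solution. If all rules are linear, the same holds for sum and strong $k$-resilience.*

*Proof.* Let $q$ be $k$-resilient with outcome $o$. For each configuration $w$, put
$$v(w)=\frac{q(w,\bot^k)-\theta}{1-\theta}\in I.$$
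At $\omega^*$ the guards know the state, all prefer action $0$, and can report $\bot^k$. Hence $q(e,\bot^k)=1$, that is, $v(e)=1$. The states of a rule $\rho$ form a cell $B$ of $K_\rho$. By (U1), for every $y\in\prod_{i\in K_\rho}\Sigma_i$,
$$G_i(K_\rho,B,y)=\frac{1-\theta}{m}\,F_{\rho,i}(y).\tag{5}$$
So $v$ is a solution.

Conversely, let $v$ be a solution. Call $\top$ and the elements of the alphabets $\Sigma_j$ *letters*. The *weight* of a profile is the number of its coordinates that are letters. Ordinary states have weight $2$, and $\omega^*$ has weight $2k+2$. Define $q=\theta+(1-\theta)\hat v$, where $\hat v:X\to I$ is given by three cases.

1. If $y=(w,\bot^k)$ for a configuration $w$, then $\hat v(y)=v(w)$.
2. If $y$ has weight $k+2$, contains the name $\rho$ and no other name, and shows a pattern $\pi\in P_\rho$ on the window of $\rho$, then $\hat v(y)=\phi_\rho(\pi)$.
3. Otherwise, $\hat v(y)=0$ if the weight of $y$ is less than $k+2$, and $\hat v(y)=1$ if it is at least $k+2$.

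The first two cases are disjoint, and $q$ has outcome $o$.

We claim that $\hat v(y)=1$ whenever $|D(y,\omega^*)|\le k$. Such a profile keeps at least $k+2$ letters of $\omega^*$, which settles case 3. In cases 1 and 2 it has exactly $k+2$ letters, so all of them agree with $\omega^*$. Then $w=e$ in case 1 and $\pi=e^\rho$ in case 2, and the claim follows. Thus $\omega^*$ contributes zero to every gain (2).

Now fix a coalition $K$, a cell $B$ and a report $y_K$. A state $\omega^{\rho,\pi}\in B$ contributes zero unless the report raises the weight to $k+2$. This happens exactly when $|K|=k$, the report consists of letters, and $K$ is disjoint from the window of $\rho$. These conditions do not depend on $\pi$. When they hold, all states of $\rho$ look the same to $K$, so they all lie in $B$. There are two possibilities.

- *$K$ contains a guard.* Then some member of $K_\rho$ is outside $K$ and reports the name $\rho$. The resulting profiles fall under case 2. The states of $\rho$ together contribute $\frac{1-\theta}{m}\sum_\pi d_i(\omega^{\rho,\pi})\phi_\rho(\pi)=0$ to the gain of each $i\in K$. This applies to every rule that contributes, so all gains are zero.
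- *$K$ contains no guard.* Then $K=K_\rho$, the cell $B$ consists of the states of $\rho$, and the gains are given by (5).

So the only nonzero gains are those in (5). A lottery that benefits all of $K_\rho$ would still do so after conditioning on a report made of letters, and this is impossible because $v$ is a solution. Hence $q$ is $k$-resilient.

If all rules are linear, every gain in (5) is at most zero, so $q$ is strongly $k$-resilient. The implications between the three notions finish the proof. ∎

### 6.2 From computations to clauses

A *program* has a finite control alphabet and registers that hold digits in $\{0,\dots,b-1\}$. Each control letter is existential or universal, and names one register. Each pair $\pi=(\sigma,\delta)$ of a control letter and a digit has at most two *successors* $(\sigma',\delta')$, with $\sigma'\ne\sigma$. A step replaces the control letter and the digit in the register it names by a successor.

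The *accepting* configurations form the least set that contains every existential configuration with a successor in the set and every universal configuration with all its successors in the set.

We require a start letter $e_0$ with the following properties. It occurs in no successor, and each pair $(e_0,\delta)$ has exactly one successor. All runs from a configuration with control $e_0$ are finite, and whether such a configuration accepts does not depend on the registers. The program *accepts* if $e=(e_0,0,\dots,0)$ does.

The next lemma is the simulation of [8], with the registers counted. Let $M$ be a fixed deterministic one-tape machine that never moves left of cell $0$, and halts on cell $0$ after erasing it. This normal form costs a constant factor in time.

**Lemma 4.** *Suppose that $M$ halts in fewer than $b^\ell$ steps on a given input of length $N<b$. There is a program with $2\ell$ registers and $O(\ell)$ control letters that accepts if and only if $M$ does. It can be written down in time polynomial in $b$ and $\ell$, and in time $O(b^2)$ for fixed $\ell$.*

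*Proof.* Let $M$ idle after halting, and index the tape cells modulo $b^\ell$. Let $C(t,s)$ be the content of cell $s$ at time $t$, including the machine's state if the head is there. These contents lie in a fixed alphabet, and for a fixed function $\Phi$,
$$C(t,s)=\Phi\bigl(C(t-1,s-1),\,C(t-1,s),\,C(t-1,s+1)\bigr).$$
The machine accepts exactly when $C(b^\ell-1,0)$ is a particular symbol $\alpha_{\rm acc}$.

The program stores $t$ and $s$ in base $b$, using $\ell$ registers each, and keeps a symbol $\alpha$ in its control. It first overwrites the registers to set $t=b^\ell-1$ and $s=0$, and it sets $\alpha=\alpha_{\rm acc}$. It then repeats the following.

1. If $t=0$, accept if $\alpha=C(0,s)$ and reject otherwise.
2. Existentially choose $(\alpha_{-1},\alpha_0,\alpha_1)\in\Phi^{-1}(\alpha)$, rejecting if there is none.
3. Universally choose $j\in\{-1,0,1\}$, and replace $(t,s,\alpha)$ by $(t-1,s+j,\alpha_j)$.

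By induction on $t$, the loop accepts exactly when $\alpha=C(t,s)$.

Zero tests, increments and decrements are sweeps over the digits with a bounded carry, and use $O(\ell)$ control letters. Each choice splits into a bounded number of binary choices. In step 1, $C(0,s)$ is blank unless all digits of $s$ except the lowest are zero. In that case it is determined by the lowest digit, so the input can be stored in the successor table. The table has $O(\ell b)$ entries, each immediate to compute. ∎

A program gives rise to *clauses* $\pi\to\Pi$, where $\Pi$ is a set of at most two patterns and $\pi\notin\Pi$. An existential pair $\pi$ gives one clause, with $\Pi$ its set of successors. A universal pair gives one clause $\pi\to\{\pi'\}$ for each successor $\pi'$. The window of a clause consists of the control and the register named by $\pi$. Consider the inequalities
$$v(\pi,y)\le\sum_{\pi'\in\Pi}v(\pi',y)\qquad\text{for all clauses }\pi\to\Pi\text{ and all }y.\tag{6}$$

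**Lemma 5.** *The indicator of the accepting configurations satisfies (6). If a real-valued $v$ satisfies (6) and $v(e)>0$, then the program accepts.*

*Proof.* An accepting existential configuration has an accepting successor, and all successors of an accepting universal configuration accept. This gives the first statement.

For the second, (6) shows that an existential configuration with $v>0$ has a successor with $v>0$, and that all successors of a universal configuration with $v>0$ have $v>0$. Runs from $e$ are finite. By induction on the length of the longest remaining run, every configuration that is reachable from $e$ and has $v>0$ accepts. ∎

### 6.3 The two classes of games

Take a program with at most $k+1$ registers, and add unused registers until there are exactly $k+1$.

**Common interests.** Let $\theta=0$. Turn each clause $\pi\to\Pi$ into a linear rule with coefficient $1$ on $\pi$ and $-1$ on each pattern of $\Pi$. These rules are (6). By Lemma 5, the system has a solution exactly when the program accepts.

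Give every sender $d_i(\omega^{\rho,\pi})=c_\rho(\pi)$ and $d_i(\omega^*)=-1$. Then (U1) and (U2) hold. A rule that contains $e^\rho$ has exactly two patterns, with coefficients $1$ and $-1$, so $\phi_\rho\equiv1$ gives (U3). The receiver strictly prefers action $1$ at $\omega^*$ and action $0$ elsewhere, so $o$ is her unique first-best outcome.

**Private values.** Let $\theta=\frac12$. We use only equations of the form $\sum_{\pi\in P}v(\pi,y)=0$ for all $y$. Each is a pair of linear rules, one with all coefficients $1$ and one with all coefficients $-1$.

Add a control letter $\bar\sigma$ for each original control letter $\sigma$, a letter $\mathsf n$, and a letter $\mathsf s_\gamma$ for each clause $\gamma$. For $\pi=(\sigma,\delta)$, write $\bar\pi=(\bar\sigma,\delta)$. Impose the following equations.

- **(E1)** $v(\pi,y)+v(\bar\pi,y)=0$, on the window $\{0,1\}$, for every original pattern $\pi$.
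- **(E2)** $v((e_0,\delta),y)+v((\mathsf n,0),y)=0$, on every window and for every digit $\delta$.
- **(E3)** For each clause $\gamma=(\pi\to\Pi)$, on its window,
$$v(\bar\pi,y)+\sum_{\pi'\in\Pi}v(\pi',y)+v((\mathsf n,0),y)+v((\mathsf s_\gamma,0),y)=0.$$

Let $v$ be a solution. By (E2), changing one register does not change the value of a configuration with control $e_0$. All these values therefore equal $v(e)=1$, and $v((\mathsf n,0),y)=-1$ on every window. By (E1), barring the control letter of a configuration negates its value. Now (E3) gives
$$\sum_{\pi'\in\Pi}v(\pi',y)-v(\pi,y)=1-v((\mathsf s_\gamma,0),y)\ge0.\tag{7}$$
So (6) holds and the program accepts.

Conversely, suppose the program accepts. On the original configurations let $v$ be the indicator of acceptance, which is $1$ whenever the control is $e_0$. Extend it by (E1), and let $v=-1$ when the control is $\mathsf n$. The left side of (7) lies in $[0,2]$, so the equality in (7) defines $v((\mathsf s_\gamma,0),y)\in[-1,1]$. Set all other values to $0$. This is a solution.

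Let $d_i=1$ when sender $i$ sees the name of a rule with coefficients $1$, and $d_i=-1$ otherwise. These are private values, and they satisfy (U1) and (U2). For a sender outside the window of $\rho$, the value $d_i$ is constant over the states of $\rho$. Every rule has at least two patterns. So (U3) holds with $\phi_\rho$ equal to $1$ on $e^\rho$, to $-1$ on one other pattern, and to $0$ elsewhere.

In both classes, Lemma 3 shows that under each notion $o$ is implementable if and only if the program accepts. Two states of the same rule agree on at least $2k$ senders, so $h=k$. For the programs of Lemma 4, both games have $m=O(kb)$ states.

### 6.4 The time bounds

For part (a), let $M$ decide a language in EXP. Apply Lemma 4 with $b=N+2$ and a suitable $\ell\ge3$ polynomial in $N$, and take $k=2\ell-1$. This is a polynomial-time reduction to IMPLEMENT. For strong and sum resilience, Definition 1 is itself a linear program with at most $m^n$ variables and exponentially many constraints, so the problem is in EXP.

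For part (b), put $\beta=\lfloor(k+1)/4\rfloor\ge3$. By the time hierarchy theorem [14], some language is decidable by a multitape machine in time $O(N^\beta)$ but not in time $O(N^{\beta-1/2})$. A one-tape machine decides it in time $O(N^{2\beta})$.

Apply Lemma 4 with $\ell=2\beta$ and with $b$ a sufficiently large constant multiple of $N+1$. The program has $4\beta\le k+1$ registers. As $k$ is fixed, the resulting instance has length $O(N\log N)$ and can be built in time $O(N^2)$. Since $k/4-2\le\beta-1$, an algorithm as in (b) would decide the language in time
$$O\bigl(N^2+(N\log N)^{\beta-1}\bigr)=O(N^{\beta-1/2}),$$
a contradiction. This proves Theorem 3. ∎

### 6.5 Proof of Corollary 2

Take the common-interest game from part (a), where $k\ge5$. In each ordinary state $\omega^{\rho,\pi}$, change $d_i$ to $1$ for the control and to $-1$ for register $j_\rho$. Conditions (U1)–(U3) are unaffected. If the program accepts, the receiver can therefore obtain $1$.

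Suppose it rejects, and let $q$ be strongly $k$-resilient. Take ordinary states $\omega,\omega'$, and choose disjoint pairs $A,A'$ of registers that avoid both of their windows. At $\omega$, the $k$ positions outside $A$ see the pattern and the rule name, so they know the state. Two of them have opposite strict preferences, so none of their reports can change the value of $q$. The same holds at $\omega'$ for the positions outside $A'$. Both coalitions can produce the profile $(\omega_A,\omega'_{-A})$. Hence $q$ takes a single value $\tau$ on all ordinary states.

The constraints of the coalitions $K_\rho$ now say that $v(w)=q(w,\bot^k)-\tau$ satisfies (6). By Lemma 5, $v(e)\le0$. The guards' constraint at $\omega^*$ then gives $q(\omega^*)\le q(e,\bot^k)\le\tau$. The receiver's payoff is $q(\omega^*)-\tau\le0$, and a constant mechanism gives her $0$. ∎

## 7 Proof of Theorem 4

### 7.1 Ordinary resilience

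By the minimax theorem, no lottery benefits all members of $K$ at cell $B$ if and only if there is a probability vector $\lambda^{K,B}$ on $K$ with
$$\sum_{i\in K}\lambda_i^{K,B}\,G_i(K,B,y_K)\le0\qquad\text{for all }y_K.$$
Substitute this for condition (ii) of Proposition 1. For bounded $h$, Lemma 2 then yields in polynomial time an existential sentence in $z$ and $\lambda$ that expresses implementability. So the problem is in $\exists\mathbb R$.

For hardness we use the following result of Abrahamsen, Adamaszek and Miltzow [2]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$.

We build a local system with $k=2$, $\theta=\frac12$, $\Sigma_1=\{1,2\}$ and $\Sigma_2=\Sigma_3=\{0\}$. A configuration is then a pair $(\sigma,t)$ with $t\in\{1,2\}$, and we start at $(e_0,1)$. Linear rules on the window $\{0,1\}$ can impose arbitrary homogeneous linear inequalities with integer coefficients on the values $v(\sigma,t)$.

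Impose $v(e_0,1)=v(\iota,1)$ for a new letter $\iota$, and use $e_0$ in no other rule. Since $v(\iota,1)=1$, all rational affine constraints are now available. Represent each variable $x$ by a value constrained to $[\frac14,1]$, which stands for $x/2$. The equations $x=1$ and $x+y=z$ are affine in these values.

Next we show how to impose $\xi_1\xi_2\le\eta_1\eta_2$, where each of the four terms is one of these values or the constant $\frac12$. Take new control letters $\alpha,\beta$ and impose
$$v(\alpha,1)=\xi_1,\qquad v(\alpha,2)=-\eta_1,\qquad v(\beta,1)=-\eta_2,\qquad v(\beta,2)=\xi_2.$$
Add a rule on the window $\{0,3\}$ with patterns $(\alpha,0)$ and $(\beta,0)$. Its coefficients are $(1,0)$ for register $1$ and $(0,1)$ for register $2$. A lottery that chooses $t=1$ with probability $\lambda$ gives the two expectations
$$\lambda\xi_1-(1-\lambda)\eta_1\qquad\text{and}\qquad(1-\lambda)\xi_2-\lambda\eta_2.$$
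Both are positive exactly when $\eta_1/\xi_1<\lambda/(1-\lambda)<\xi_2/\eta_2$. So the rule holds exactly when $\xi_1\xi_2\le\eta_1\eta_2$. Two such constructions impose $\frac x2\cdot\frac y2=\frac12\cdot\frac12$, that is, $xy=1$.

Set to zero all sender utilities not fixed by (U1) and (U2). The two rules that involve $e_0$ satisfy (U3) with $\phi_\rho\equiv1$. Lemma 3 completes the reduction, with $n=6$ and $h=k=2$. ∎

### 7.2 Sum resilience

Condition (1) can be checked directly. If it holds, a certificate of non-implementability lists relations $x'\preceq x$, each with sets $K,K'$ that witness it. The verifier checks the witnesses. It then checks by linear programming that the listed inequalities, condition (ii) and $z|_\Omega=o$ have no common solution in $[0,1]^Y$. By Proposition 1, the problem is in coNP for bounded $h$.

For hardness we reduce from the NP-complete problem PARTITION [15]: given positive integers $w_1,\dots,w_t$ with sum $2H$, decide whether some of them sum to $H$.

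There are two equally likely states $\omega,\omega'$, which all senders observe, so $h=0$. The receiver is indifferent. Sender $i\le t$ has $d_i(\omega)=-w_i$ and $d_i(\omega')=w_i$. Two further senders $i_+$ and $i_-$ have $d_{i_+}\equiv H+1$ and $d_{i_-}\equiv-(H+1)$. Let $k=n-1$, $o(\omega)=0$ and $o(\omega')=1$.

By Proposition 1, $o$ fails to be implementable exactly when $\omega'\preceq\omega$. Since $k<n$, this means that $S=K\cup K'$ for a coalition $K$ that favors $1$ at $\omega$ and a coalition $K'$ that favors $0$ at $\omega'$.

The first condition says that $i_+\in K$, that $i_-\notin K$, and that the numbers $w_i$ with $i\in K$ sum to at most $H$. The second says that $i_-\in K'$, that $i_+\notin K'$, and that the numbers $w_i$ with $i\in K'$ sum to at most $H$. Two such sets can cover $S$ exactly when the PARTITION instance has a solution. ∎

## 8 Extended Model: Delayed Reports

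Suppose the mediator must answer while up to $f$ reports are missing, where $0\le f<n$. A *view* of a profile $x$ is obtained by hiding at most $f$ of its coordinates. Let $V(x)$ be the set of views of $x$. A mechanism now maps views to $[0,1]$. It has outcome $o$ if it equals $o(\omega)$ on all of $V(\omega)$ for each state $\omega$, so that delays alone never change the outcome.

The scheduler sees all reports and may help the coalition. A deviation at a cell $B$ thus consists of a report $y_K$ and, for each $\omega\in B$, a view $\nu_\omega\in V(y_K,\omega_{-K})$. The gain of member $i$ is
$$\sum_{\omega\in B}p(\omega)\,d_i(\omega)\,\bigl(q(\nu_\omega)-o(\omega)\bigr).$$
Definition 1 applies to these deviations.

**Theorem 5.** *For every $f$, Theorems 1 and 2 and Corollary 1 hold in this model, in the same cases and with time bounds of the same form. The system now has at most $2R$ variables, $R^2$ order inequalities and $hR$ other inequalities.*

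*Proof.* Use variables $z_x^-$ and $z_x^+$ for $x\in Y$, and identify both with $z_x$ when $x$ is a state.

Say that $(x,K)$ covers a view if every visible coordinate outside $K$ agrees with $x$. A floor $(x',K')$ and a ceiling $(x,K)$ cover a common view exactly when
$$|D(x,x')\setminus(K\cup K')|\le f.$$
Indeed, the coordinates in this set must be hidden, and hiding them in $(x'_K,x_{-K})$ gives a common view. Whenever such a floor and ceiling exist, impose $z^-_{x'}\le z^+_x$. The procedure of Lemma 2 decides this if it also counts the members of $D(x,x')$ placed in neither set.

Each inequality in condition (ii) has the form
$$\sum_{\omega\in B}c(\omega)\,\bigl(z_{(y_K,\omega_{-K})}-z_\omega\bigr)\le0.$$
In each term, replace the first variable by its $z^+$ version if $c(\omega)>0$, and by its $z^-$ version otherwise.

Given a resilient mechanism $q$, let $z^-_x$ and $z^+_x$ be its minimum and maximum on $V(x)$. At state $\omega$, a large coalition $K$ can produce exactly the views covered by $(\omega,K)$. So Lemma 1 carries over, and the order inequalities follow as in Proposition 1. The other inequalities hold because the scheduler can choose the extreme view separately in each state.

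Conversely, given a solution, define $q$ on views by (4), with $z^-$ in place of $z$. As before, $q\ge z^-_{x'}$ on every view covered by a floor $(x',K')$, and $q\le z^+_x$ on every view covered by a ceiling $(x,K)$. This handles large coalitions. Taking $K=\emptyset$ gives $z_x^-\le q\le z_x^+$ on $V(x)$ for each $x\in Y$. Hence $q$ has outcome $z|_\Omega$, and the remaining inequalities handle small coalitions. Finally, $q$ can be evaluated by Lemma 2, ignoring hidden coordinates. ∎

## 9 Conclusion

For two actions and an explicitly listed prior, the cost of strongly resilient aggregation is governed by $h$, the size of the largest coalition that can be uncertain about the state. Time $L^{O(h+1)}$ suffices, and time $L^{\Omega(h)}$ is necessary. The theorem of AGT is the case $h=0$. The same algorithm handles sum resilience at a pseudo-polynomial cost and ordinary resilience for $h\le1$, and neither restriction can be removed unless $\mathrm P=\mathrm{NP}$.

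We have not determined the best constant in the exponent. For ordinary resilience with unbounded $h$, we proved EXP-hardness but no matching upper bound. It also remains to study partially synchronous systems, in which the mediator might learn something from the length of a delay.
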